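\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf How well can an adversary hide a clique?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feige and Grinberg studied a version of the planted clique problem in which an adversary looks at a random graph and then decides where to plant a clique, or an independent set, of size $k$. They gave a polynomial time algorithm for $G(n,\frac12)$ and $k=\Omega(\sqrt n)$, proved NP-hardness for independent sets in $G(n,n^{\delta-1})$, and left open the case of constant average degree. We extend their algorithmic result to every $p\le\frac12$: if $k=\Omega(\sqrt{n/p})$, a maximum independent set can be found in time $n^{O(1)}(en/k)^{O(1/p)}$. Under the randomized exponential time hypothesis, this exponent is optimal whenever $p\ge n^{\delta-1}$ and $k\le\frac23n$. We also settle the open case. For every large constant $d$, it is NP-hard under randomized reductions to find an independent set of size $n/2$ after an adversary has planted one in $G(n,\frac dn)$. Finally, in $G(n,\frac12)$ nearly linear time suffices once $k$ exceeds $\sqrt n$ by a constant factor.
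\end{abstract}

\section{Introduction}

Algorithms for the planted clique problem are usually analysed for a clique whose location is independent of the random graph. Feige and Grinberg~\cite{FG20} let an adversary choose the location. They found that this is harmless at some edge densities and causes NP-hardness at others. In this paper we ask how much running time the adversary can force. Our results add to theirs in three ways. First, we obtain upper and lower bounds that match over a wide range of parameters, and that locate the boundary of polynomial time. Second, we prove hardness at constant average degree, where the problem was open. Third, we replace their statistical hardness argument by an explicit embedding, which shows that almost every individual graph can serve as the host of hard instances.

\subsection{The random planted clique model}

In the classical model one samples $G'\sim G(n,\frac12)$ and turns a random set of $k$ vertices into a clique. For every fixed $\eps>0$, a clique of size $k\ge\eps\sqrt n$ can be recovered in polynomial time~\cite{AKS98}, and no such algorithm is known for $k=o(\sqrt n)$. Taking complements turns cliques into independent sets. We use the latter language, which suits sparse graphs. For an independent set planted at random in $G(n,p)$, the size $\sqrt n$ is replaced by $\sqrt{n/p}$~\cite{Coj06}. When $p=d/n$ for a large constant $d$, the planted set is typically not a maximum independent set. Nevertheless, Feige and Ofek~\cite{FO08} find a maximum one in polynomial time if $k\ge C\sqrt{n/p}$ for a large constant $C$.

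\subsection{The adversarial planted clique model}

For a graph $G'$ and a vertex set $K$, let $G'_K$ be $G'$ with all edges inside $K$ deleted. In the model $A\bar G(n,p,k)$ of~\cite{FG20}, a computationally unbounded adversary sees $G'\sim G(n,p)$ and picks a set $K$ of size $k$. The algorithm receives $G=G'_K$, $p$ and $k$, and its guarantee must hold against every adversary. For $p=\frac12$ this is the complement of the adversarial planted clique model $AG(n,\frac12,k)$.

The main algorithmic theorem of~\cite{FG20} states that for $p=\frac12$ and $k\ge\eps\sqrt n$, the optimum can be found in time $n^{O(\log(1/\eps))}$. The proof extends to smaller constant $p$, with running time $n^{O(1/p^2)}$ when $k$ is a large enough multiple of $\sqrt n$. Their hardness theorem states that for $p=n^{\delta-1}$ with fixed $0<\delta<1$, and $Cn^{1-\delta}\log n\le k\le\frac23n$, one cannot find an independent set of size $k$ in polynomial time unless NP${}={}$RP. They describe informally a gradual transition between these regimes, and ask whether the algorithmic result of~\cite{FO08} for $p=d/n$ survives adversarial planting.

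\subsection{Our results}

Throughout, $p\le\frac12$, and
\[
d=np,\qquad \tau=\frac{\ln(en/k)}{p},\qquad \mu=\tau\cdot\frac{\ln d}{\ln n}.
\]
The main parameter is $\tau$. Up to a constant factor, it is the size of a set that has $k$ common non-neighbors in $G(n,p)$. Note that $e^{\tau}=(en/k)^{1/p}$. An event holds \emph{almost surely} if its probability is $1-o(1)$.

\begin{theorem}\label{thm:alg}
Let $0<p\le\frac12$ and $1\le k\le n$, and write $k=\eps\sqrt{n/p}$. There is a deterministic algorithm that, almost surely over $G'\sim G(n,p)$ and for every $K$ of size $k$, finds a maximum independent set of $G'_K$ in time
\[
n^{O(1)}\exp\bigl(O(\tau\ln(2+1/\eps))\bigr).
\]
The implied constants are absolute.
\end{theorem}

The case $p=\frac12$ is Theorem~1.1 of~\cite{FG20}. For that case we also have a faster algorithm.

\begin{theorem}\label{thm:fast}
Fix an integer $s\ge0$ and a constant $\eps>2^{-s/2}$. For $k\ge\eps\sqrt n$, there is a randomized algorithm that almost surely finds a maximum clique of $G\sim AG(n,\frac12,k)$, against every adversary, using $O(n^{2+s/2}\log^2n)$ arithmetic operations.
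\end{theorem}

Thus the running time is nearly linear in the input size for $\eps>1$, and its exponent is at most $2.5+\log_2(1/\eps)$ for $\eps\le1$. The exponent in~\cite{FG20} is $2\log_2(1/\eps)$ plus a large constant.

In the lower bounds we assume that $p(n)$ and $k(n)$ are computable in time $O(n)$, and that $\mu(n+1)\le2\mu(n)$ for large $n$. The randomized exponential time hypothesis (rETH) says that for some $\eta>0$, no randomized algorithm decides 3SAT on $m$ variables in time $O(e^{\eta m})$.

\begin{theorem}\label{thm:hard}
There are absolute constants $c,C>0$ with the following property. Let $C/n\le p\le\frac12$ and $C(\ln d)/p\le k\le\frac23n$, and consider algorithms that succeed on $A\bar G(n,p,k)$ with probability at least $2/n$, for all large $n$ and against every adversary.
\begin{enumerate}[label=(\roman*)]
\item If $p\le n^{-\delta}$ for some fixed $\delta>0$, no such algorithm finds an independent set of size at least $k-c\mu$ in polynomial time, unless NP${}={}$RP.
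\item If $\mu\ge C\ln n$, no such algorithm finds an independent set of size $k$ in time $e^{c\mu}$, unless rETH fails.
\end{enumerate}
\end{theorem}

Part (i) contains Theorem~1.3 of~\cite{FG20}. It also covers $p=d/n$ for every large constant $d$, and so answers their question in the negative, unless NP${}={}$RP. In that case $\mu=\Theta(n/\log n)$. If instead $p\ge n^{\delta-1}$, then $\mu\ge\delta\tau$, and Theorems~\ref{thm:alg} and~\ref{thm:hard} match.

\begin{corollary}
Fix $\delta,\eps>0$, and let $n^{\delta-1}\le p\le\frac12$ and $\eps\sqrt{n/p}\le k\le\frac23n$. A maximum independent set in $A\bar G(n,p,k)$ can be found in time $n^{O(1)}e^{O(\tau)}$, which is polynomial if $\tau=O(\log n)$. If $\tau/\log n\to\infty$, then under rETH even finding an independent set of size $k$ takes time $e^{\Omega(\tau)}$.
\end{corollary}

For example, for $k=n^{2/3}$ and $p\ge n^{-1/3}$ the complexity is $n^{\Theta(1/p)}$. For $k=n/2$, polynomial time extends down to $p=\Theta(1/\log n)$ and no further.

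\subsection{Related work}

The closest work is~\cite{FG20}, and we keep the outline of its arguments. Its algorithm, which builds on~\cite{FK00}, rounds the Lov\'asz theta function, filters vertices by degree, and ends with a search for a small vertex cover. Its reduction, which builds on~\cite{DF16}, hides a subdivided graph in the host and plants the rest of the independent set among the non-neighbors. Section~\ref{sec:overview} explains what we change.

Guessing a seed of planted vertices is due to Alon, Krivelevich and Sudakov~\cite{AKS98}. The random and block-based lists of seeds that we use are described by Kunisky and Mao~\cite{KM26}. For a location that is independent of $G'$, the algorithms of~\cite{DM15,KM26} achieve better constants than Theorem~\ref{thm:fast}. For instance, \cite{DM15} reaches $\sqrt{n/e}$ in nearly linear time. Those results do not cover a location chosen after seeing $G'$.

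Our embedding algorithm borrows from work on sparse expanders. Setting aside sets that fail to expand is used to find minors in~\cite{KN21}. Growing two trees and keeping only a connecting path is the roll-back method of~\cite{DKN22}, and depth first search for induced paths appears in~\cite{DGK22}. Gir\~ao and Hurley~\cite{GH24} embed induced trees while protecting vertices that are running out of free neighbors, and our safe sets are in the same spirit. We need induced subdivisions with cycles and prescribed parities, together with control over the neighbors of the embedded graph, and we prove this from scratch.

\section{Overview of the proofs}\label{sec:overview}

This section describes the arguments, and the appendices give them in full. Let $V$ be the vertex set and $q=1-p$. For $W\subseteq V$, let $N[W]$ consist of $W$ and its neighbors, and let $R(W)=V\setminus N[W]$. These refer to $G'$ unless a subscript says otherwise. We write $W+u$ for $W\cup\{u\}$, and $\alpha$ for the independence number. The letter $d_0$ denotes a large absolute constant. When $d\ge d_0$, we use without comment inequalities that hold for all large $d$, as well as
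\[
q\ge e^{-2p}\qquad\text{and}\qquad \ln n\le(1+\ln(1/p))\ln d\le(\ln d)/p .
\]

\subsection{Finding independent sets using the theta function}

The analysis in~\cite{FG20} rests on a dual certificate showing that $\vartheta(G)\le k+O(\log n)$. We need much less. The subgraph on $V\setminus K$ is an induced subgraph of $G'$, so an optimal solution for $\vartheta(G)$ gives it weight at most $\vartheta(G')=O(\sqrt{n/p})$, wherever $K$ is. If $k$ is a large multiple of $\sqrt{n/p}$, rounding therefore gives an independent set $I$ that contains half of $K$. For smaller $k$ we first guess a seed in $K$ and pass to its non-neighbors.

Let $F$ be the set of vertices with few neighbors in $I$, and let $J$ be a maximum independent set. A union bound gives $|F\setminus J|=O(\tau)$. In sparse graphs $F$ need not contain $J$, and guessing $\tau$ missing vertices would be too expensive. However, every vertex of $J\setminus F$ has many neighbors in the small set $I\setminus J$. This limits their number to $\tau/\ln d$, so they can be guessed in time $e^{O(\tau)}$. A search for a vertex cover of size $O(\tau)$ completes the algorithm. See Appendix~\ref{app:alg}.

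\subsection{Finding cliques using the top eigenvector}

A clique of size $\theta\sqrt n$ with $\theta>1$ creates an outlying eigenvalue in the signed adjacency matrix. For a fixed location, this fails with probability far smaller than $1/\binom nk$. Hence the adversary cannot suppress the outlier, and the power method finds a vector correlated with the clique. Two rounds of counting degrees then give a set that contains the maximum clique and has at most $2\ln n$ vertices outside $K$. This is few enough for the vertex cover search to take $o(n^2)$ time. See Appendix~\ref{app:fast}.

\subsection{Proving hardness results}

The reduction in~\cite{FG20} inserts a graph into $G'$ and shows, by a second moment argument, that the insertion is hard to notice. The argument allows at most $\sqrt{1/p}$ inserted vertices, and it needs polynomial average degree. For a tight bound we must use about $\tau\ge1/p$ vertices. We therefore insert nothing, and instead find the hard instance inside $G'$. An \emph{odd subdivision} of a graph replaces each edge by a path with an odd number of edges.

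\begin{theorem}\label{thm:embed}
Let $d\ge d_0$. There is a deterministic polynomial time algorithm for which the following holds with probability at least $1-1/n$ over $G'$. Given $G'$ and any graph $H$ of maximum degree at most three on $m\le10^{-5}\ln^2d/(p\ln n)$ vertices, it finds an induced odd subdivision of $H$ in $G'$ with $O(m\ln n/\ln d)$ vertices.
\end{theorem}

Each vertex of $H$ is represented by an induced path of length about $L\approx\ln n/\ln d$. To route an edge, we grow trees from the two paths until they can be joined. A tree may get stuck, in which case we discard its path and place that vertex again. This wastes $O(L)$ vertices of the construction, but it also exposes at least $L$ vertices that can never be extended. Such vertices are rare in a random graph, so the total waste is small.

Let $T$ be the vertex set of the subdivision. We next plant an independent set $I$ among the non-neighbors of $T$, and we need $I$ to be optimal in $G-T$. At constant degree this raises a second difficulty. A vertex of degree one attached to $T$, for example, cannot be dominated by $I$, and it changes the instance. So throughout the embedding we make sure that every neighbor of $T$ keeps many neighbors in $R(T)$. The resulting reduction preserves the optimum exactly.

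\begin{theorem}\label{thm:reduce}
Let $p$ and $k$ be as in Theorem~\ref{thm:hard}. With probability at least $1-1/n$, the graph $G'$ has the following property. Given $G'$, any graph $H$ of maximum degree at most three on $m\le10^{-5}\mu$ vertices, and an integer $0\le h\le m$, one can construct in randomized polynomial time a graph $G$ with $\alpha(G)=k+\alpha(H)-h$. If $\alpha(H)\ge h$, then $G=G'_K$ for some set $K$ of size $k$.
\end{theorem}

Theorem~\ref{thm:hard} now follows from the hardness of independent set in graphs of degree three. See Appendix~\ref{app:hard}.

\section{Additional results}

Our methods also determine the best additive error that is achievable in polynomial time.

\begin{proposition}\label{pro:approx}
If $k\ge C\sqrt{n/p}$ for a large constant $C$, a polynomial time algorithm almost surely finds an independent set of size at least $k-33\tau$ in $G'_K$, for every $K$ of size $k$.
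\end{proposition}

By Theorem~\ref{thm:hard}(i), this error is optimal up to a constant factor for $p=n^{\delta-1}$ and $k\le\frac23n$, unless NP${}={}$RP. We also note that the reduction knows $G'$. Hence Theorem~\ref{thm:hard} remains true for algorithms that are given $G'$ along with $G$.

Two gaps remain. When $k=o(\sqrt{n/p})$, we have no lower bound that accounts for the factor $\ln(2+1/\eps)$ in Theorem~\ref{thm:alg}. When $d=n^{o(1)}$, the exponents $\tau$ and $\mu$ differ, and for constant $d$ our bounds are $e^{O(n)}$ and $e^{\Omega(n/\log n)}$. A better version of Theorem~\ref{thm:embed} cannot close the second gap. Indeed, an induced subdivision of a cubic graph has at most $4\alpha(G')=O(\ln d/p)$ vertices, so $G'$ contains only $\exp(O(\ln^2d/p))$ of them. On the other hand, there are $\exp(\Omega(m\ln m))$ non-isomorphic cubic graphs on $m$ vertices for even $m$. So for $p\le n^{-\delta}$, the bound on $m$ in Theorem~\ref{thm:embed} is optimal up to a constant factor.

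\appendix

\section{Main algorithm}\label{app:alg}

Here we prove Theorem~\ref{thm:alg} and Proposition~\ref{pro:approx}. We often use that $V$ has at most $(en/x)^x$ subsets of size at most $x$, for real $0<x\le n$. The proofs of Lemmas~\ref{lem:sparse} and~\ref{lem:host} are in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:sparse}
Let $d\ge d_0$. With probability $1-O(n^{-2})$, we have $\alpha(G')\le3(\ln d)/p$, and every set of $x\le6(\ln d)/p$ vertices spans at most $30x\ln d$ edges of $G'$.
\end{lemma}

Two ranges of parameters can be handled by enumeration. If $d<d_0$, exhaustive search takes time $n^{O(1)}2^n$, and $n\le d_0\tau$. If $d\ge d_0$ and $kp<d^{1/4}$, then $n/k>d^{3/4}$ and $1/\eps>d^{1/4}$, so we are allowed time $n^{O(1)}\exp(O(\ln^2d/p))$. As observed in~\cite{FG20}, a maximal independent set $J$ of $G$ is determined by $J\setminus K$, which is independent in $G'$. By Lemma~\ref{lem:sparse} there are at most $d^{3(\ln d)/p}$ such sets, and they can be listed with polynomial delay~\cite{TIAS77}.

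From now on, $d\ge d_0$ and $kp\ge d^{1/4}$. Then $1\le p\tau\le\ln d$ and $k\ge n^{1/4}$. Let $c_0$ be a small absolute constant, chosen before $d_0$. Let $s\ge0$ be the least integer with $nq^s\le c_0k^2p$, and put $r=\tau/\ln d$. Since $n/(k^2p)=\eps^{-2}\le d^{1/2}$, we have
\[
s=O(\ln(2+1/\eps)/p)\qquad\text{and}\qquad s\le(\ln d)/p\le k/10 .
\]

\begin{lemma}\label{lem:host}
Almost surely, $G'$ has the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha(G')\le k/2$.
\item If $|B|\ge k/2$, at most $32\tau$ vertices outside $B$ have at most $kp/4$ neighbors in $B$.
\item If $|Y|\le64\tau$, at most $r$ vertices outside $Y$ have more than $kp/4$ neighbors in $Y$.
\item If $|S|=s$, then $\vartheta(G'[R(S)])\le k/20$.
\end{enumerate}
\end{lemma}

Fix such a $G'$ and any $K$ of size $k$, and let $G=G'_K$. A vertex outside $K$ has the same neighbors in $G$ as in $G'$.

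\begin{corollary}\label{cor:close}
Every independent set $J$ of $G$ with $|J|\ge k$ satisfies $|K\setminus J|\le|J\setminus K|\le32\tau$.
\end{corollary}
\begin{proof}
By (A1), $|J\cap K|\ge k/2$. Apply (A2) to $B=J\cap K$.
\end{proof}

Recall~\cite{Lov79} that $\vartheta(G)$ is the maximum of $\sum_v x_v$, where $x_v=(z\cdot y_v)^2$ for unit vectors $z$ and $y_v$ such that $y_u\perp y_v$ on every edge $uv$. The optimal weights $x_v$ can be computed in polynomial time, up to an exponentially small error that we ignore. They lie in $[0,1]$, they satisfy $x_u+x_v\le1$ on edges, and $\sum_{v\in U}x_v\le\vartheta(G[U])$ for every set $U$. Also, $\vartheta(G)\ge\alpha(G)$.

If $s=0$, the only \emph{seed} is the empty set. Otherwise, split $V$ into $\lfloor k/s\rfloor$ blocks of size at most $3sn/k$, and let the seeds be the $s$-subsets of the blocks. By the pigeonhole principle, some seed lies in $K$. The algorithm does the following for every seed $S$, and outputs the largest independent set that it finds.
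\begin{enumerate}
\item Let $U=R_G(S)$. Compute optimal weights for $\vartheta(G[U])$, and let $I=\{v\in U:x_v>\frac23\}$.
\item Let $F$ be the set of vertices of $G$ with at most $kp/4$ neighbors in $I$.
\item For every $Z\subseteq V$ with $|Z|\le r$, find a minimum vertex cover of $G[F\cup Z]$, provided that its size is at most $64\tau$. Record its complement in $F\cup Z$.
\end{enumerate}
The search in step 3 branches on the two ends of an uncovered edge, and takes time $n^{O(1)}2^{64\tau}$.

\begin{lemma}\label{lem:filter}
Suppose that $S\subseteq K$. Then $|F\setminus K|\le32\tau$. Moreover, every independent set $J$ of $G$ with $|J|\ge k$ satisfies $|F\setminus J|\le64\tau$ and $|J\setminus F|\le r$.
\end{lemma}
\begin{proof}
The set $U$ contains $K\setminus S$, so the total weight is at least $k-s$. The graph $G[U\setminus K]$ is an induced subgraph of $G'[R(S)]$, so by (A4) its weight is at most $k/20$. Thus $\sum_{v\in K\setminus S}(1-x_v)\le k/20$, and $|I\cap K|\ge k-s-3k/20\ge k/2$.

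Applying (A2) to $I\cap K$ gives $|F\setminus K|\le32\tau$. With Corollary~\ref{cor:close}, this gives $|F\setminus J|\le64\tau$. The set $I$ is independent, so $I\subseteq F$ and $|I\setminus J|\le64\tau$. Every vertex of $J\setminus F$ has more than $kp/4$ neighbors in $I$. They all lie in $I\setminus J$, and they are also its neighbors in $G'$. Now (A3) gives $|J\setminus F|\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $J$ be a maximum independent set, let $S\subseteq K$ be a seed, and take $Z=J\setminus F$. Then $F\setminus J$ is a vertex cover of $G[F\cup Z]$ of size at most $64\tau$. So step 3 records an independent set of size at least $|J|$. There are at most $n(3en/k)^s\le ne^{3sp\tau}$ seeds. For each of them, there are at most $(en/r)^r\le(ed\ln d)^r\le e^{2\tau}$ sets $Z$. The running time follows from the bound on $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:approx}]
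Here $kp\ge C\sqrt d$, $d\ge C^2$ and $s=0$. Run steps 1 and 2, and delete from $G[F]$ the vertices of a maximal matching. What remains is independent. By Lemma~\ref{lem:filter} with $J=K$, we have $|F\cap K|\ge k-r$. Every matching edge has an end in $F\setminus K$, so at most $32\tau$ vertices of $K$ are deleted.
\end{proof}

\section{The spectral algorithm}\label{app:fast}

We prove Theorem~\ref{thm:fast} in the language of independent sets. Here $s$ and $\eps$ are the constants of that theorem, and implied constants may depend on them. The \emph{sign matrix} of a graph has entry $1$ on non-edges, $-1$ on edges, and $0$ on the diagonal. Let $A$ and $M$ be the sign matrices of $G'$ and $G$, and write $A[U]$ for a principal submatrix.

We use two known facts about the sign matrix $A_N$ of $G(N,\frac12)$.
\begin{itemize}
\item For fixed $\theta>1$ and any deterministic unit vectors $u=u_N$, we have $\lambda_1(A_N/\sqrt N+\theta uu^{\top})\to\theta+1/\theta$ and $\|A_N\|/\sqrt N\to2$ in probability~\cite[Theorem~1.1]{PRS13}.
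\item For a fixed symmetric matrix $Q$, both $\lambda_1(A_N+Q)$ and $\|A_N\|$ are convex $\sqrt2$-Lipschitz functions of the independent entries. So each of them deviates from its median by $a$ or more with probability at most $4e^{-\Omega(a^2)}$~\cite{Tal95}.
\end{itemize}
For $S\subseteq K$ with $|S|=s$, let $U=R_G(S)=(K\setminus S)\cup(R(S)\setminus K)$. Let $u\in\mathbb R^U$ be the indicator vector of $K\setminus S$, scaled to unit length.

\begin{lemma}\label{lem:spec}
There is a constant $\beta>0$ such that almost surely the following hold for all $K$ and $S$.
\begin{enumerate}[label=(B\arabic*)]
\item $\|A\|\le3\sqrt n$ and $\|A[K]\|=O(\sqrt{k\ln n})$.
\item $\lambda_1(A[U]+(k-s)uu^{\top})\ge\lambda_1(A[U])+2\beta k$.
\item If $|B|\le4k/\beta$, all but $O(\ln n)$ coordinates of $A\one_B$ have absolute value below $\beta k/20$.
\item At most $2\ln n$ vertices outside $K$ have at most $2\ln^2n$ neighbors in $K$.
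\end{enumerate}
\end{lemma}
\begin{proof}
Property (B1) follows from the two facts and a union bound over the at most $n^k$ sets $K$. If $k\ge10\sqrt n$, then $\|A[U]\|\le0.3k$, and (B2) holds for every $\beta\le0.1$.

Suppose that $k<10\sqrt n$. Almost surely $|R(S)|=(1+o(1))2^{-s}n$ for all $S$, and then $N=|U|$ has the same asymptotics. Fix $K$ and $S$, and condition on the edges that meet $S$. This determines $U$, and $A[U]$ is distributed as $A_N$. Fix $1<\theta<\eps2^{s/2}$, so that $k-s\ge\theta\sqrt N$. The medians of the two eigenvalues in (B2) differ by at least $(\theta+1/\theta-2-o(1))\sqrt N=\Omega(k)$. A deviation of $n^{0.4}$ has probability $e^{-\Omega(n^{0.8})}$, which allows a union bound over the at most $n^{k+s}$ pairs $(K,S)$.

If (B3) fails, there is a set $X$ of $x=\lceil C_1\ln n\rceil$ coordinates with $|\one_X^{\top}A\one_B|\ge x\beta k/20$, where $C_1$ is a large constant. This expression is a sum of at most $x|B|$ independent signs with coefficients at most~2. By Hoeffding's inequality, the event has probability $e^{-\Omega(xk)}$. There are only $n^{x+O(k)}$ pairs $(X,B)$.

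Finally, with $x=\lceil2\ln n\rceil$, property (B4) fails with probability at most
\[
n^{k+x}\bigl(2^{-k}n^{1+2\ln^2n}\bigr)^x\le n^{(1-2\ln2)k}e^{O(\ln^4n)}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Sample $O(n^{s/2}\log n)$ random seeds of size $s$. Almost surely one of them lies in $K$. For each seed $S$, run the following steps, and abort them after $O(n^2\log n)$ operations. Output the largest independent set found.
\begin{enumerate}
\item Find a unit vector $v$ with $v^{\top}M[U]v\ge\lambda_1(M[U])-\beta k/2$.
\item Let $B=\{i\in U:v_i^2\ge\beta/(4k)\}$ and $D=\{i\in V:(M\one_B)_i\ge\beta k/10\}$.
\item Let $F$ be the set of vertices of $G$ with at most $\ln^2n$ neighbors in $D$. Find a minimum vertex cover of $G[F]$ by branching to depth $2\ln n$, and record its complement in $F$.
\end{enumerate}
Suppose that $S\subseteq K$. By (B1), $M[U]=A[U]+(k-s)uu^{\top}+E$ with $\|E\|=o(k)$, and $\|M[U]\|=O(k)$. Shift $M[U]$ by $O(k)$ times the identity to make it positive semidefinite. Then $O(\log n)$ steps of the power method from a random start almost surely accomplish step~1. By (B2),
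\[
v^{\top}A[U]v+(k-s)(u\cdot v)^2\ge\lambda_1(A[U])+\tfrac32\beta k-o(k),
\]
and hence $(u\cdot v)^2\ge\beta$.

Clearly $|B|\le4k/\beta$. The coordinates outside $B$ contribute at most $\sqrt\beta/2$ to $|u\cdot v|$. By Cauchy--Schwarz, $|B\cap K|\ge\beta(k-s)/4\ge\beta k/5$. For $i\notin K$ we have $(M\one_B)_i=(A\one_B)_i$. For $i\in K$ we have $(M\one_B)_i\ge|B\cap K|-1+(A\one_{B\setminus K})_i$. Applying (B3) to $B$ and to $B\setminus K$ shows that $|D\triangle K|=O(\log n)$.

Let $J$ be any independent set of size at least $k$. Since $\tau=O(\log n)$, Corollary~\ref{cor:close} gives $|D\setminus J|=O(\log n)$, and so $J\subseteq F$. Thus $F$ contains $K$ and every maximum independent set. A vertex of $F\setminus K$ has at most $2\ln^2n$ neighbors in $K$, so (B4) gives $|F\setminus K|\le2\ln n$. Therefore $G[F]$ has $O(\log^3n)$ edges and a vertex cover of size at most $2\ln n$. The branching finds a minimum cover in time $2^{2\ln n}(\log n)^{O(1)}=o(n^2)$.
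\end{proof}

\section{Hardness}\label{app:hard}

Throughout this appendix, $d\ge d_0$ and
\[
t=\frac{\ln d}{100p},\qquad L=\Bigl\lceil\frac{10\ln n}{\ln d}\Bigr\rceil .
\]
Note that $10\le L\le11\ln n/\ln d\le11/p$, and that $q^{t}\ge d^{-0.02}$.

\subsection{Typical graphs}

For $S\subseteq W$, let $P(S,W)$ be the set of vertices outside $W$ that have exactly one neighbor in $W$, this neighbor being in $S$. For disjoint $S,S'\subseteq W$, let $P(S,S',W)$ be the set of vertices outside $W$ that have exactly two neighbors in $W$, one in $S$ and one in $S'$.

\begin{definition}
The graph $G'$ is \emph{typical} if it satisfies the conclusions of Lemma~\ref{lem:sparse} and the following conditions, in which $W$ ranges over all sets of size at most $2t$.
\begin{enumerate}[label=(T\arabic*)]
\item $0.9nq^{|W|}\le|R(W)|\le1.1nq^{|W|}$.
\item $|P(S,W)|\ge\frac14d|S|q^{|W|}$ for all $S\subseteq W$ with $|S|\ge td^{-0.9}$.
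\item $|P(S,S',W)|\ge nd^{-0.1}$ for all disjoint $S,S'\subseteq W$ with $|S|,|S'|\ge1/p$.
\item $|N[W]|\le3td^{0.6}$ if $|W|\le td^{-0.4}$.
\item If $t>d^{0.9}$, then any two vertices have at most $d^{0.2}$ common neighbors.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
For large $n$, the graph $G'$ is typical with probability at least $1-1/n$.
\end{lemma}

The proof is in Appendix~\ref{app:prob}. In the next three subsections, $G'$ is a fixed typical graph.

\subsection{Safe sets}

For a vertex $v$ and a set $W$, let $\Gamma(v,W)=P(\{v\},W+v)$. Thus $\Gamma(v,W)$ consists of the neighbors of $v$ outside $W$ that have no neighbor in $W\setminus\{v\}$. It can only shrink as $W$ grows. If $v\notin W$, it is the set of neighbors of $v$ in $R(W)$.

\begin{definition}
A set $W$ is \emph{safe} if $|\Gamma(v,W)|\ge d^{0.3}$ for every $v\in N[W]$. A vertex $u\notin W$ \emph{extends} $W$ if $W+u$ is safe. A vertex $v\in W$ is \emph{stuck} in $W$ if no vertex of $\Gamma(v,W)$ extends $W$.
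\end{definition}

These properties can be checked in polynomial time. The empty set is safe, and subsets of safe sets are safe. It follows that a vertex that is stuck in $W$ is stuck in every superset of $W$.

\begin{lemma}\label{lem:poor}
If $|W|\le t$, fewer than $td^{-0.9}$ vertices $v$ satisfy $|\Gamma(v,W)|<dq^{|W|}/16$.
\end{lemma}
\begin{proof}
Otherwise, let $X$ consist of exactly $\lceil td^{-0.9}\rceil$ such vertices. Then $|W\cup X|\le2t$ and $q^{|X|}\ge\frac14$. By (T2), $|P(X,W\cup X)|\ge|X|dq^{|W|}/16$. But $P(X,W\cup X)$ is contained in the union of the sets $\Gamma(v,W)$ for $v\in X$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $W$ be safe, with $|W|\le t-1$. Then:
\begin{enumerate}[label=(\alph*)]
\item some vertex of $R(W)$ extends $W$;
\item for disjoint $S,S'\subseteq W$ of size at least $1/p$, some vertex of $P(S,S',W)$ extends $W$;
\item fewer than $td^{-0.3}$ vertices are stuck in $W$.
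\end{enumerate}
\end{lemma}
\begin{proof}
We first show that all but at most $3td^{0.6}$ vertices outside $W$ extend $W$. The threshold in Lemma~\ref{lem:poor} is at least $d^{0.98}/16>d^{0.4}$. If $t\le d^{0.9}$, that lemma has no exceptional vertices, so every set of size at most $t$ is safe. Assume then that $t>d^{0.9}$. Put
\[
X=\{v:|\Gamma(v,W)|<d^{0.4}\},\qquad Y=X\cup\bigcup_{v\in X}\Gamma(v,W).
\]
Then $|Y|\le(1+d^{0.4})td^{-0.9}\le td^{-0.4}$, and (T4) gives $|N[Y]|\le3td^{0.6}$. We claim that every $u\notin W\cup N[Y]$ extends $W$. Let $v\in N[W+u]$.

Suppose that $v\notin X$. If $v=u$, adding $u$ does not change $\Gamma(v,W)$. Otherwise it removes only $u$ and common neighbors of $u$ and $v$. By (T5), at least $d^{0.4}-d^{0.2}-1\ge d^{0.3}$ vertices remain.

Suppose that $v\in X$. Then neither $v$ nor any vertex of $\Gamma(v,W)$ is equal or adjacent to $u$. Hence $v\in N[W]$ and $\Gamma(v,W+u)=\Gamma(v,W)$. This set has size at least $d^{0.3}$ because $W$ is safe, and the claim follows.

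By (T1) and (T3), the sets in (a) and (b) have at least $nd^{-0.1}>3td^{0.6}$ vertices, which proves these parts. If $S\subseteq W$ and $|S|\ge td^{-0.3}$, then (T2) gives $|P(S,W)|\ge\frac14td^{0.68}>3td^{0.6}$. Since $P(S,W)=\bigcup_{v\in S}\Gamma(v,W)$, some vertex of $S$ is not stuck. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}}

The bound on $m$ in Theorem~\ref{thm:embed} implies that $Lm\le t/20$. So the theorem follows from Lemma~\ref{lem:typical} and the next statement.

\begin{theorem}[Theorem~\ref{thm:embed}, detailed form]\label{thm:embed2}
Let $H$ have $m\le t/(20L)$ vertices and maximum degree at most three. One can find in polynomial time a safe set $T$ with $|T|\le7Lm$ such that $G'[T]$ is an odd subdivision of $H$.
\end{theorem}
\begin{proof}
Put $b=\lceil d^{0.1}\rceil$, $a=\lceil11/p\rceil$ and $a_j=\min(Lb^j,a)$ for $j\ge0$. Then $a_0=L$. Let $\ell$ be the least index with $a_\ell=a$. Since $b^L\ge n$, we have $\ell\le L$.

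The algorithm keeps a safe set $W$, which only grows, a set $Z$ of vertices that are stuck in $W$, and a partial \emph{model} of $H$ inside $W\setminus Z$. All three start empty. The model assigns to some vertices $x$ of $H$ a \emph{branch path} with $2L-1$ vertices. The $L$ vertices in odd positions on this path are the \emph{ports} of $x$. The model assigns to some edges $xy$ a \emph{connector}, which is a path of odd length from a port of $x$ to a port of $y$. Vertices that are discarded from the model stay in $W$.

If some vertex of $H$ has no branch path, we place it. Otherwise, we route an edge that has no connector. We stop when the model is complete.

\medskip\noindent\emph{Placing $x$.} We keep a stack, initially empty, and repeat the following.
\begin{itemize}
\item If the stack is empty, push a vertex of $R(W)$ that extends $W$, and add it to $W$.
\item If the top vertex $v$ is not stuck, push a vertex of $\Gamma(v,W)$ that extends $W$, and add it to $W$.
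\item If the top vertex is stuck, pop it and add it to $Z$.
\end{itemize}
When the stack holds $2L-1$ vertices, it becomes the branch path of $x$.

\medskip\noindent\emph{Routing $xy$.} Start with a temporary set $W^+=W$, and let $X_0$ and $Y_0$ be the sets of ports of $x$ and $y$. Build layers $X_1,Y_1,\dots,X_\ell,Y_\ell,X_{\ell+1}$ in this order, where a layer with index $j$ has $a_j$ vertices. The vertices of $X_{j+1}$ are chosen one at a time. Each is a vertex of $P(X_j,W^+)$ that extends the current $W^+$, and it is then added to $W^+$. Its neighbor in $X_j$ is its \emph{parent}. The layers $Y_{j+1}$ are built in the same way. There are two outcomes.
\begin{itemize}
\item \emph{Failure.} At some point no vertex can be chosen, say for $X_{j+1}$. Then all of $X_j$ is stuck in $W^+$. Replace $W$ by $W^+$ and add $X_j$ to $Z$. Discard the branch path of $x$ and the at most two connectors that end on it. A failure on the side of $y$ is treated symmetrically.
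\item \emph{Success.} All layers are built. Choose $u\in P(X_{\ell+1},Y_\ell,W^+)$ that extends $W^+$. Following parents from the two neighbors of $u$ gives a path of length $2\ell+3$ between ports of $x$ and $y$. This is the connector. Add its inner vertices to $W$, and forget the other new vertices.
\end{itemize}

\noindent\emph{Bounding $W$.} A \emph{step} is a push, a pop, or a whole routing attempt. For $j\le\ell$ we have $a_1+\dots+a_j\le3a_j$. Hence a routing attempt creates at most $8a+1\le t/10$ new vertices. A failure that adds a layer of size $a_j$ to $Z$ adds at most $2(3a_j+a_{j+1})\le4ba_j$ vertices to $W$. That layer was disjoint from $Z$, because it consists of ports or of new vertices.

We show by induction that $|W|\le t/2$ after every step. If this holds before a step, then all sets that occur during the step are safe and have size at most $t-1$. By Lemma~\ref{lem:extend}(a,b), the required starting and joining vertices exist. By Lemma~\ref{lem:extend}(c), $|Z|<td^{-0.3}$ after the step.

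Let $f$ be the number of failures so far. Each of them added at least $L$ vertices to $Z$, so $fL\le|Z|$. At most $m+f$ placements have been started, and each added to $W$ at most $2L$ vertices that were not popped. There have been at most $\frac32m+2f$ successes, and each added $2\ell+2\le3L$ vertices. Popped vertices and failures together account for at most $4b|Z|$ vertices. Therefore
\[
|W|\le2L(m+f)+3L\bigl(\tfrac32m+2f\bigr)+4b|Z|\le7Lm+(8+4b)td^{-0.3}\le t/2 .
\]
Every step enlarges $W$ or $Z$. So the algorithm stops, with a complete model, after at most $t$ steps.

\medskip\noindent\emph{The subdivision.} Consider two vertices of the final model, and let $u$ be the one that was chosen later. When $u$ was chosen, the other vertex belonged to the current set $W$ or $W^+$. The only neighbors of $u$ in that set were its predecessor on the stack, or its parent, or (for a joining vertex) its two neighbors on the connector. So the only edges induced on the model are those of the branch paths and connectors.

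Shorten each branch path to the smallest subpath that contains the ends of its connectors, or to one vertex if it has none. Let a median one of these at most three ends represent the vertex of $H$. Ports are at even distances along their branch path, and connectors have odd length. Hence the remaining set $T$ induces an odd subdivision of $H$. It is safe because $T\subseteq W$, and $|T|\le2Lm+3L\cdot\frac32m\le7Lm$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}

Let $k$, $H$ and $h$ be as in the theorem, with $C\ge\max(d_0,36000)$. Then $\tau\le(\ln d)/p=100t$ and $Lm\le11\cdot10^{-5}\tau$. So Theorem~\ref{thm:embed2} applies, and gives a safe set $T$ with $|T|\le\min(t,\tau/20)$. Replacing an edge by a path of length three increases the independence number by exactly one~\cite{Pol74}. Hence
\begin{equation}\label{eq:sub}
\alpha(G'[T])=\alpha(H)+\tfrac12(|T|-m).
\end{equation}
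Put $k'=h+\frac12(|T|-m)$, and note that $k'\le|T|\le k/2$. Let $R=R(T)$. By (T1) and $k\le\frac23n$,
\[
|R|\ge0.9ne^{-2p|T|}\ge0.9n\bigl(k/(en)\bigr)^{0.1}\ge k .
\]

\begin{lemma}\label{lem:pad}
In polynomial time, with probability at least $\frac12$, one can find a set $I\subseteq R$ of size $k-k'$ such that every vertex outside $T\cup I$ has more than $60\ln d$ neighbors in $I$.
\end{lemma}
\begin{proof}
Put each vertex of $R$ into $I$ independently with probability $k/(10|R|)$. Call $v\notin T$ \emph{deficient} if it has at most $60\ln d$ neighbors in this random set. By Lemma~\ref{lem:poor} and (T1), all but $td^{-0.9}$ vertices outside $T$ have at least $p|R|/18$ neighbors in $R$. Such a vertex has in expectation at least $kp/180\ge200\ln d$ neighbors in $I$, so it is deficient with probability at most $d^{-25}$. The expected number of deficient vertices is thus at most $td^{-0.9}+nd^{-25}\le2td^{-0.9}$.

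For each deficient $v\in R$, add $v$ to $I$. Every other deficient $v$ lies in $N[T]\setminus T$. Since $T$ is safe, we can add to $I$ a set of $\lceil d^{0.3}\rceil>60\ln d$ neighbors of $v$ in $R$. Now $I$ has the required degree property, and its expected size is at most $k/10+4td^{-0.6}\le k/4$. With probability at least $\frac12$ we have $|I|\le k/2\le k-k'$. Add arbitrary vertices of $R$ to reach size $k-k'$.
\end{proof}

The reduction outputs $G=G'_I$.

\begin{lemma}\label{lem:opt}
Every independent set $J$ of $G$ satisfies $|J\setminus T|\le|I|$.
\end{lemma}
\begin{proof}
Let $Q=J\setminus(T\cup I)$, and let $Q'$ be the set of neighbors of $Q$ in $I$. Since $Q'$ is disjoint from $J$, it suffices to show that $|Q'|\ge|Q|$. Suppose not. The set $Q$ is independent in $G'$, so $|Q\cup Q'|\le2|Q|\le6(\ln d)/p$. But $Q\cup Q'$ spans more than $60|Q|\ln d\ge30|Q\cup Q'|\ln d$ edges of $G'$. This contradicts the bound of Lemma~\ref{lem:sparse}.
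\end{proof}

There are no edges between $I$ and $T$. By Lemma~\ref{lem:opt} and \eqref{eq:sub}, $\alpha(G)=|I|+\alpha(G'[T])=k+\alpha(H)-h$. If $\alpha(H)\ge h$, let $K$ be the union of $I$ and an independent set of size $k'$ in $G'[T]$. Then $|K|=k$, and all edges of $G'$ inside $K$ lie inside $I$. Hence $G'_K=G$, and Theorem~\ref{thm:reduce} is proved.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use two known results about graphs $H$ with $m$ vertices and maximum degree at most three. First, for some $\gamma>0$ it is NP-hard, given $H$ and $h$, to distinguish $\alpha(H)\ge h$ from $\alpha(H)\le h-\gamma m$~\cite{CC06}. Second, under rETH there is $\eta>0$ such that no randomized algorithm decides whether $\alpha(H)\ge h$ in time $O(e^{\eta m})$~\cite{IPZ01,JS99}.

Let $\mathcal A$ be an algorithm that finds an independent set of size at least $k-\Delta$ with probability at least $2/n$ against every adversary. Here $\Delta=c\mu$ in part (i), and $\Delta=0$ in part (ii). Let $g(G')$ be the minimum over $K$ of its success probability on $G'_K$. One possible adversary picks the minimizing $K$, so $\mathbb E[g(G')]\ge2/n$. By Lemma~\ref{lem:typical}, typical graphs contribute at least $1/n$ to this expectation.

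Given $H$ and $h$ with $m\le10^{-5}\mu$, perform the following trial. Sample $G'$, construct $T$, $I$ and $G$ as above, and run $\mathcal A$ on $G$. Reject if a construction fails or a time bound is exceeded. Accept if $\mathcal A$ returns an independent set $J$ with
\[
|J\cap T|-\tfrac12(|T|-m)\ge h-\Delta .
\]
Whenever the embedding is completed, $T$ induces an odd subdivision of $H$, whether or not $G'$ is typical. So by \eqref{eq:sub}, acceptance implies that $\alpha(H)\ge h-\Delta$.

Conversely, suppose that $\alpha(H)\ge h$ and that $G'$ is typical. With probability at least $\frac12$ we obtain a graph of the form $G'_K$, and then $\mathcal A$ succeeds with probability at least $g(G')$. In that case Lemma~\ref{lem:opt} gives $|J\cap T|\ge k'-\Delta$, and the trial accepts. So a trial accepts with probability at least $1/(2n)$, and one of $4n$ trials accepts with probability more than $\frac23$.

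For part (i), note that $\mu\ge n^{\delta}/\ln n$. Given an instance of the gap problem on $m_0$ vertices, choose $n=m_0^{O(1)}$ with $10^{-5}\mu\ge m_0$. Replace the graph by $\lfloor10^{-5}\mu/m_0\rfloor$ disjoint copies of itself, and scale $h$ accordingly. The new graph has $m\ge\frac12\cdot10^{-5}\mu$ vertices. If $c<\frac12\cdot10^{-5}\gamma$, then $\Delta<\gamma m$, so no-instances are never accepted. Hence NP${}={}$RP.

For part (ii), given $H$, choose the least $n$ with $10^{-5}\mu(n)\ge m$. For large $m$ we have $\mu(n)\le2\mu(n-1)<2\cdot10^5m$ and $\ln n\le\mu(n)/C$. The trials decide whether $\alpha(H)\ge h$ in total time
\[
n^{O(1)}e^{c\mu}\le\exp\bigl((c+O(1/C))\cdot2\cdot10^5m\bigr).
\]
For small $c$ and large $C$ this is less than $e^{\eta m}$, contradicting rETH.\qed

\section{Probabilistic bounds}\label{app:prob}

We use the following Chernoff bounds for a binomial variable $X$ with mean $\lambda$. A deviation from $\lambda$ by a fixed fraction of $\lambda$ has probability at most $2e^{-\Omega(\lambda)}$, and in particular $\Pr[X\le\lambda/2]\le e^{-\lambda/8}$. For $a\ge2\lambda$, the probability $\Pr[X\ge a]$ is at most $e^{-a/6}$ and at most $(e\lambda/a)^a$.

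\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $a=\lceil3(\ln d)/p\rceil\ge3\ln n$. The expected number of independent sets of size $a$ is at most $\bigl(\frac{en}{a}e^{-p(a-1)/2}\bigr)^a\le d^{-a/2}\le n^{-2}$.

Next put $\rho=30\ln d$ and $z_x=epx/(2\rho)$. For $x\le6(\ln d)/p$ we have $z_x<1/e$ and $en/x\le d/z_x$. The probability that some set of size $x$ spans more than $\rho x$ edges is at most
\[
(en/x)^xz_x^{\rho x}\le\bigl(dz_x^{\rho-1}\bigr)^x\le z_x^{\rho x/2}.
\]
The function $z_x^x$ decreases in $x$ as long as $z_x<1/e$. So the last expression is at most $z_1^{\rho/2}\le(p/e)^{15\ln d}\le n^{-15}$. Summing over $x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:host}]
Property (A1) follows from Lemma~\ref{lem:sparse}.

For (A2), it suffices to consider $|B|=\lceil k/2\rceil$. There are at most $(en/k)^k=e^{kp\tau}$ such sets. Vertices outside $B$ have at most $kp/4$ neighbors in $B$ independently, each with probability at most $e^{-kp/16}$. With $x=\lceil32\tau\rceil$, the failure probability is at most
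\[
e^{kp\tau}d^xe^{-xkp/16}\le e^{kp\tau-xkp/20}\le e^{-k/2}.
\]

For (A3), a vertex outside $Y$ has in expectation at most $64p\tau\le64\ln d$ neighbors in $Y$. So it has more than $kp/4$ of them with probability at most $e^{-kp/4}$. Let $x=\lfloor r\rfloor+1$. There are at most $d^{64\tau}\le e^{64x\ln^2d}$ sets $Y$, and at most $d^{2x}$ sets of size $x$. Since $kp\ge d^{1/4}$, the failure probability is at most $e^{-xkp/8}\le e^{-k/(8\ln d)}=o(1)$.

For (A4), we use Theorems 1 and 4 of~\cite{Coj05}. They give an absolute constant $c_1$ such that, if $p\le\frac12$ and $Np$ is sufficiently large, a median $\nu$ of $\vartheta(G(N,p))$ is at most $c_1\sqrt{N/p}$. Moreover, for $\xi\ge\max(10,\sqrt\nu)$,
\[
\Pr[\vartheta(G(N,p))\ge\nu+\xi]\le30\exp\bigl(-\xi^2/(5\nu+10\xi)\bigr).
\]
Take $N=\lceil2c_0k^2p\rceil$, so that $Np\ge2c_0\sqrt d$. Choose $c_0$ small enough that $\nu\le k/40$, and take $\xi=k/40$. For a fixed $S$, the size of $R(S)$ is binomial with mean at most $N/2$. It exceeds $N$ with probability at most $e^{-N/6}\le e^{-k}$. Given $R(S)$, the graph induced on it is distributed as $G(|R(S)|,p)$, and $\vartheta$ does not increase on passing to induced subgraphs. So (A4) fails for $S$ with probability at most $31e^{-k/600}$. The number of sets $S$ is at most $d^{(\ln d)/p}\le e^{k/1200}$.
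\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
There are at most $3^{2t}(en/2t)^{2t}\le d^{2t}$ triples $(W,S,S')$. Fix one, and note that $n-|W|\ge0.95n$ and $q^{|W|}\ge d^{-0.04}$. The quantities in (T1), (T2) and (T3) are binomial, with respective means
\[
(n-|W|)q^{|W|},\qquad(n-|W|)|S|pq^{|W|-1},\qquad(n-|W|)|S||S'|p^2q^{|W|-2}.
\]
Each mean is at least $\frac12td^{0.06}$, and each condition fails only if the quantity deviates from its mean by at least five percent. In (T4), $|N[W]\setminus W|$ is binomial with mean at most $td^{0.6}$, and failure requires it to exceed $2td^{0.6}$. Thus each condition fails for the given triple with probability at most $2e^{-\Omega(td^{0.06})}$. Since $td^{0.06}\ge n^{0.06}$, a union bound gives total failure probability $e^{-\Omega(n^{0.06})}$.

For (T5), the assumption $t>d^{0.9}$ implies that $n\ge d^{1.89}$, and so $np^2/d^{0.2}=d^{1.8}/n\le n^{-1/21}$. The probability that some pair has more than $d^{0.2}$ common neighbors is at most $n^2(en^{-1/21})^{d^{0.2}}\le n^{-2}$. Together with Lemma~\ref{lem:sparse}, this proves the lemma.
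\end{proof}

\end{document}
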